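# Cell Walls and the Curse of Dimensionality for Local SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local support vector machines (SVMs) cut the input space into cells and train one Gaussian SVM on each. Their known learning rates are at least as good as those known for the global SVM, which suggests that cutting costs no accuracy. We show that it can cost a power of the sample size. On a class of noisy half-space problems with margin-noise exponent $\beta$, the global SVM learns at the dimension-free rate $n^{-\beta/2}$, and so do averages over random chunks. For cubic cells of side $r$, the worst-case rate of the local SVM on this class is, up to logarithms, exactly $(r/n)^{\beta/(\beta+d)}+r^{-d}/n$. This holds even if an oracle tunes both hyper-parameters on every cell. One wall suffices for the loss, and on the hard distributions the global SVM is exactly Bayes optimal with high probability. The proof rests on a Pohozaev-type inequality, which shows that an SVM carries the majority label of its cell up to the wall, for small and large regularization alike.

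## 1 Introduction

Training a kernel SVM on millions of samples is expensive, and a common remedy is to split the data. One can train on random chunks and average (Zhang et al., 2015). One can also train on spatial cells and predict with the cell that contains the test point, an idea that goes back to Bottou and Vapnik (1992). Thomann et al. (2017) showed that cells scale to very large data sets, and asked how much test accuracy is given up.

The existing answers are reassuring. Meister and Steinwart (2016) proved optimal rates for local least squares SVMs. Thomann et al. (2017) recovered, for the hinge loss, the best rates then known for the global SVM. Blaschzyk and Steinwart (2022) obtained faster rates by varying the parameters between cells, and Hamm and Steinwart (2022) adapted the method to the intrinsic dimension. On the optimization side, Hsieh et al. (2014) bounded the distance between the local and global dual solutions.

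The statistical results compare upper bounds over large classes of distributions, which contain problems that are hard for every method. They leave open a more direct question:

*Can the walls between the cells make a problem hard that is easy for the global SVM?*

We show that they can, and determine by how much. The problems are half-spaces with random label noise and a mirror-symmetric marginal. On them the rate of the global SVM does not depend on $d$, while the best tuned local SVM suffers the curse of dimensionality. The exponent we obtain is the one in the upper bound of Blaschzyk and Steinwart (2022) for bounded noise, so that exponent is already attained on half-spaces. We know of no earlier separation of this kind.

Several related effects are known. Boundary bias is classical for linear smoothers (Fan and Gijbels, 1996), and artifacts at cell boundaries motivate patchwork kriging (Park and Apley, 2018). Convex surrogates can fail under random label noise for a fixed linear class (Long and Servedio, 2010). Paccolat et al. (2021) give scaling arguments for a curse of dimensionality of global SVMs with non-smooth kernels. Our difficulty is different. The estimator is nonlinear, its function space is dense, and the bound must hold for all hyper-parameters at once. Here we borrow two devices from analysis: testing the optimality condition against a derivative of the solution (Pohozaev, 1965), and conjugating with an exponential weight (Combes and Thomas, 1973).

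Section 2 recalls the methods and Section 3 states the main results. Section 4 treats the uniform distribution with randomly placed walls. The proofs are in Appendices A and B.

## 2 The local SVM approach

Let $d\ge2$, $X:=[-1,1]^d$ and $Y:=\{-1,1\}$. Let $D=((x^1,y^1),\dots,(x^n,y^n))$ be drawn i.i.d. from a distribution $P$ on $X\times Y$. Subscripts on points denote coordinates. We write $L(y,t):=\max\{0,1-yt\}$ for the hinge loss, and $H_\gamma$ for the reproducing kernel Hilbert space on $\mathbb R^d$ of $k_\gamma(x,x'):=\exp(-\gamma^{-2}\|x-x'\|^2)$. For $A\subset X$ let

$$f_{D,A,\lambda,\gamma}:=\arg\min_{f\in H_\gamma}\ \lambda\|f\|^2+\frac1n\sum_{x^i\in A}L(y^i,f(x^i)).$$

Minimizing over the space of restrictions to $A$ gives the same function on $A$. The minimizer $f$ is characterized by the optimality conditions

$$f=\frac1{2\lambda n}\sum_{x^i\in A}\alpha_iy^ik_\gamma(\cdot,x^i),\qquad \alpha_i\in[0,1],\tag{1}$$

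where $\alpha_i=1$ if $y^if(x^i)<1$ and $\alpha_i=0$ if $y^if(x^i)>1$. See Steinwart and Christmann (2008, Chapter 5).

Given a partition $A_1,\dots,A_m$ of $X$, the *local SVM* is

$$f_{D,\boldsymbol\lambda,\boldsymbol\gamma}:=\sum_{j=1}^m\mathbf 1_{A_j}f_{D,A_j,\lambda_j,\gamma_j}.$$

The *global SVM* uses the single cell $X$. The *random chunks* method splits $D$ into parts of equal size and averages their global SVMs.

If $2\lambda n$ is at least the number of samples in $A$, then (1) is solved by $\alpha_i\equiv1$. This is the well-known reduction of a strongly regularized SVM to a kernel mean classifier; see, e.g., van Rooyen et al. (2015). We use it for all upper bounds.

## 3 Lower bounds and exact learning rates for local SVMs with hinge loss

Let $\eta(x):=P(y=1\mid x)$, and let $\mathcal E(f)$ be the excess classification risk of $\operatorname{sign}f$, where $\operatorname{sign}0:=1$. For $\beta\ge1$, let $\mathcal P_\beta$ be the class of distributions satisfying the following assumption.

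**(H)** There is an affine function $u$ with $\|\nabla u\|=1$ such that $\eta=3/4$ on $\{u>0\}$ and $\eta=1/4$ on $\{u<0\}$. The marginal $P_X$ is invariant under the reflection in $\Gamma:=\{u=0\}$, and $P_X(|u|\le t)\le(2t)^\beta$ for all $t>0$.

In the terminology of Thomann et al. (2017), these distributions have margin-noise exponent $\beta$ and noise exponent $q=\infty$. Moreover, $\mathcal E(f)=\frac12P_X(\operatorname{sign}f\ne\operatorname{sign}u)$. We also fix $p\ge1$ and assume the following about the local SVM.

**(A)** The cells are the $m=(2/r)^d$ cubes of side $r$ that tile $X$, where $1/r\in\mathbb N$ and $n^{-1/(\beta+d)}\le r\le1$. Hyper-parameters are called *admissible* if $\lambda_j\ge n^{-p}$ and $0<\gamma_j\le n^p$ for all $j$.

This is the range of cell sizes in Theorem 3.2 of Thomann et al. (2017) for $q=\infty$, together with cells of constant size. Throughout, we write

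$$\Lambda:=\log n,\qquad K:=9d+18.$$

The constants $c,C>0$, and the meaning of "large $n$", depend only on $d,\beta,p$.

We begin with the observation that $\mathcal P_\beta$ is easy without walls.

**Theorem 3.1.** *Let $P\in\mathcal P_\beta$, $\tau\ge1$ and $f_D:=f_{D,X,1,1}$. With probability at least $1-e^{-\tau}$, we have $\operatorname{sign}f_D=\operatorname{sign}u$ on $X\cap\{|u|>C\sqrt{\tau/n}\}$, and hence*

$$\mathcal E(f_D)\le C(\tau/n)^{\beta/2}.$$

*Random chunks with $\lambda=\gamma=1$ return the same function $f_D$, for every chunk size.*

Our main result shows what the walls do.

**Theorem 3.2.** *Let (A) hold and let $n$ be large. There is a $P\in\mathcal P_\beta$ such that, with probability at least $1-1/n$, we have $\mathcal E(f_D)=0$, while*

$$\mathcal E(f_{D,\boldsymbol\lambda,\boldsymbol\gamma})\ \ge\ c\,\Lambda^{-\beta(K+4)}\Big(\frac rn\Big)^{\frac\beta{\beta+d}}$$

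*holds simultaneously for all admissible $\boldsymbol\lambda,\boldsymbol\gamma$.*

Since the bound is simultaneous, it covers cross validation on each cell and every other selection rule, including rules that know $P$.

For $\beta=r=1$, the distribution can be chosen with a bounded density supported in two adjacent cubes. Gaussian SVMs commute with rigid motions and rescaling. Hence *every* fixed partition with a flat piece of wall, such as a Voronoi partition with two cells, has worst-case error at least $n^{-1/(d+1)}$ up to logarithms. Only the constant in (H) changes.

The idea of the proof is as follows. Consider a cell whose Bayes label is $+1$, except in a thin sliver along one wall. The norm of $H_\gamma$ is translation invariant, so the solution can be slid towards the wall without changing its norm. Sliding trades the loss incurred at the wall for the loss incurred in the interior. Optimality therefore forces the solution to beat the zero function at the wall, *as judged by the majority label*. The sliver is thus lost unless the bandwidth is about as small as its thickness. Such a bandwidth, in turn, fits noise in any sparsely sampled part of the same cell. Theorem B.1 makes the first half of this argument precise.

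The next theorem shows that the bound is sharp once the cost of empty cells is added.

**Theorem 3.3.** *Let (A) hold, let $n$ be large, and put $\varepsilon_n:=(r/n)^{\beta/(\beta+d)}+r^{-d}/n$. With the infimum taken over admissible hyper-parameters,*

$$c\,\Lambda^{-\beta(K+4)}\varepsilon_n\ \le\ \sup_{P\in\mathcal P_\beta}\mathbb E\inf_{\boldsymbol\lambda,\boldsymbol\gamma}\mathcal E(f_{D,\boldsymbol\lambda,\boldsymbol\gamma})\ \le\ C\Lambda^\beta\varepsilon_n .$$

For $r=n^{-\nu}$ the exact exponent is therefore

$$\min\Big\{\frac{\beta(1+\nu)}{\beta+d},\ 1-\nu d\Big\}.$$

At both ends of the range, $\nu=0$ and $\nu=1/(\beta+d)$, it equals the exponent $\beta/(\beta+d)$ of Thomann et al. (2017). The first term is the smaller one for $\nu\le d/(d^2+\beta d+\beta)$. This exponent and this range are precisely those of Blaschzyk and Steinwart (2022, Theorem 2) for $q=\infty$. For every $\nu$ the exponent is below $\beta/d$, compared with $\beta/2$ for the global SVM.

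For coarse partitions, the loss is not caused by a lack of data in the cells. Minimizing the classification error over half-spaces on each cell has expected excess risk $O(m\log n/n)$ (Massart and Nédélec, 2006).

Note that the separation concerns the classification error. The lower bounds carry over to the hinge risk, but Theorem 3.1 does not.

## 4 Toy Example

The distribution in Theorem 3.2 is adapted to $n$ and to the partition. We now fix the distribution and place the walls at random.

Let $P\in\mathcal P_1$ have the uniform marginal on $X$ and $u(x)=x_1$. Let $1/r\in\mathbb N$ and $n^{-1/(d+1)}\le r\le1$. Tile $[-1,1]^{d-1}$ by cubes $U_l$ of side $r$, and cut each column $[-1,1]\times U_l$ at $x_1\in-T_l+r\mathbb Z$. The offsets $T_l$ are uniform on $[0,r)$ and independent of each other and of $D$.

Let $\mathcal E^*$ be the infimum of $\mathcal E(f_{D,\boldsymbol\lambda,\boldsymbol\gamma})$ over all admissible hyper-parameters with

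$$\gamma_j\ge\gamma_*:=n^{-1/d}\Lambda^K.$$

This extra restriction, which Section 3 does not need, asks that a ball of radius $\gamma_j$ contain at least polylogarithmically many samples on average.

**Theorem 4.1.** *For large $n$ the following hold.*

1. *$\mathbb E\,\mathcal E^*\ge c\,n^{-2/d}/r$. If $r^dn^{1/d}\to0$, then $\mathcal E^*\ge c\,n^{-2/d}/r$ with probability tending to one.*
2. *If $d\ge4$, then $\mathbb E\,\mathcal E^*\le C\Lambda^{2K+2}n^{-2/d}/r$.*
3. *Suppose each cell is also trained on the samples of its neighbours in the column. Then $\lambda_j=1$ and $\gamma_j=r/\Lambda$ give expected excess risk at most $C\Lambda^{d/2}\,r\,(nr^d)^{-1/2}$.*

For example, let $r$ be constant and $d=16$. The global SVM learns at rate $n^{-1/2}$ and the local SVM at rate $n^{-1/8}$, up to logarithms. Overlapping cells of the same order of size bring back $n^{-1/2}$.

## 5 Conclusion

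Spatial decomposition preserves the known upper bounds for SVMs, but it need not preserve their accuracy. On half-space problems it replaces a dimension-free rate by one that deteriorates with $d$, and no admissible tuning prevents this. Random chunks do not have this defect on these problems, and in the toy example overlap removes it.

Our lower bounds use bounded noise and walls parallel to the decision boundary. Oblique walls, partitions built from the data, and exact rates for finite noise exponents remain open.

## A Proofs

We write $o_*$ for a term that is $O(n^{-M})$ for every $M$, uniformly in all quantities other than $d,\beta,p$.

The lower bounds use Theorem B.1 after a rescaling. Map a cubic cell of side $r$ onto $[0,1]^d$, and write the restriction of $P$ as $hr^dQ$, where $h\le1$ bounds its marginal density. Put $N:=nhr^d$. Multiplying the objective by $n/N$ turns the SVM of the cell into problem (4) below, with

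$$\lambda=\lambda_jn/N\ge n^{-p},\qquad\gamma=\gamma_j/r\le n^{p+1}.$$

We apply Theorem B.1 with $p+1$ in place of $p$.

**Proof of Theorem 3.1.** By (1), $2f_D=F:=\frac1n\sum_iy^ik_1(\cdot,x^i)$. The same formula holds on each chunk, which gives the last assertion. We have $\mathbb E\|F-\mathbb EF\|\le n^{-1/2}$ in $H_1$. McDiarmid's inequality then yields

$$\|F-\mathbb EF\|_\infty\le\|F-\mathbb EF\|\le3\sqrt{\tau/n}$$

with probability at least $1-e^{-\tau}$.

Reflecting $x'$ in $\Gamma$ multiplies $k_1(x,x')$ by $e^{-4u(x)u(x')}$. For $x\in X$ with $u(x)>0$, symmetry therefore gives

$$\mathbb EF(x)=\frac12\int_{u(x')>0}k_1(x,x')\big(1-e^{-4u(x)u(x')}\big)\,dP_X(x')\ \ge\ c\,u(x)\int|u|\,dP_X .$$

By (H) we have $P_X(|u|>1/4)\ge1/2$, so $\mathbb EF(x)\ge c\,u(x)$. The case $u(x)<0$ is symmetric. This proves the statement on the sign, and (H) gives the risk bound. ∎

**Proof of Theorem 3.2.** *The distribution.* Put

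$$\Delta:=(r/n)^{\frac1{\beta+d}},\quad\delta:=\Delta/r,\quad w:=\Delta\Lambda^{-K-2},\quad z:=\Lambda^{-K-4},\quad h:=\tfrac12w^{\beta-1}.$$

By (A), $\delta\le n^{-1/(\beta+d)^2}$ and $\Delta\ge n^{-4/9}$. With $N=nhr^d$ we have

$$\tfrac12\Lambda^{-(K+2)(\beta-1)}\delta^{-1}\ \le\ N\delta^d=nh\Delta^d\ \le\ \delta^{-1}.\tag{2}$$

In particular, $N\delta^d$ exceeds a positive power of $n$.

Let $u(x):=x_1-w$. On $[-1,1]\times[0,1]^{d-1}$, let $P_X$ have the density

$$\begin{cases}h&\text{if } w/2\le|u|<r(1-z)-w,\\ 1/(n\Delta^d)&\text{if } r(1-z)-w\le|u|\le r-w,\\ 0&\text{otherwise.}\end{cases}$$

By (2) this density is at most $h$, so its mass is at most one. Split the remaining mass equally between the two points $(w\pm\frac12,-\frac12,\dots,-\frac12)$. If $\beta=r=1$, we may instead raise $h$ by a factor $1+o(1)$ and omit these atoms, which changes nothing below. Define the labels as in (H).

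For $t<w/2$ we have $P_X(|u|\le t)=0$. For $w/2\le t<1/2$ we have $P_X(|u|\le t)\le2tw^{\beta-1}\le(2t)^\beta$. Hence $P\in\mathcal P_\beta$. Since $w/2>C\sqrt{2\Lambda/n}$, Theorem 3.1 gives $\mathcal E(f_D)=0$ with probability at least $1-n^{-2}$.

Now consider one of the $r^{1-d}$ cells contained in $[0,r]\times[0,1]^{d-1}$, rescaled to $[0,1]^d$. Let $f$ be its SVM. We distinguish two ranges of the rescaled bandwidth $\gamma$.

*Case $\gamma\ge\delta/\Lambda$.* We apply Theorem B.1 with $\gamma_0:=\delta/\Lambda$. By (2), $N\gamma_0^d\ge\Lambda^K$. Moreover, $Q=Q_0$ on $\{3w/(2r)<x_1<1-z\}$, and $3w/(2r)\le\gamma_0\Lambda^{-K}$.

Take $s:=w/(2r)$. On $\{x_1\le s\}$ the Bayes label is $-1$ and $Q$ has marginal density one. So, outside an event of probability $n^{-3}$, every admissible SVM in this case misclassifies $P_X$-mass at least

$$c\,hr^ds\ \ge\ c\,r^{d-1}w^\beta .$$

*Case $\gamma<\delta/\Lambda$.* The slab $\{x_1\ge1-z\}$ has Bayes label $+1$. It contains $M\ge cz\delta^{-d}$ disjoint cubes of side $4\delta$, each of $P_X$-mass $4^d/n$. Call such a cube *bad* if it contains exactly one sample, and this sample has label $-1$ and lies within $\delta/2$ of the centre.

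The number of samples in the cell lies in $[N/4,2N]$ with probability $1-o_*$. Given this number, each cube is bad with probability at least $c$. Changing one sample changes the number of bad cubes by at most two. By McDiarmid's inequality, at least $cM$ cubes are bad, except with probability $\exp(-cM^2/N)+o_*$. This probability is $o_*$, because (2) gives $M^2/N\ge cz^2\delta^{1-d}$.

Let $x^i$ be the sample of a bad cube. All other samples are at distance at least $3\delta/2$ from the central ball of radius $\delta/2$. If $\alpha_i<1$, then $f(x^i)\le-1$. The other samples contribute only $o_*$ to $f(x^i)$, so in this case $\alpha_i/(2\lambda N)\ge1/2$. Thus we always have $\alpha_i\ge\min\{1,\lambda N\}\ge n^{-p}$. For $x$ in the central ball it follows that

$$2\lambda Nf(x)\ \le\ -n^{-p}e^{-\delta^2/\gamma^2}+n\,e^{-9\delta^2/(4\gamma^2)}\ <\ 0,$$

since $\delta/\gamma>\Lambda$. The misclassified $P_X$-mass is therefore at least

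$$cM/n\ \ge\ c\,z\,r^d\Delta^{-d}/n\ =\ c\,z\,r^{d-1}\Delta^\beta .$$

In both cases the cell contributes at least $c\,r^{d-1}\Delta^\beta\Lambda^{-\beta(K+4)}$ to the excess risk. The exceptional events do not depend on the hyper-parameters. A union bound and summation over the $r^{1-d}\le n$ cells finish the proof. ∎

**Proof of Theorem 3.3.** *Lower bound.* The first term of $\varepsilon_n$ comes from Theorem 3.2. For the second, let $u(x):=x_1$ and put an atom of mass $1/n$ at every cell centre with $|x_1|\ge1/2$. Add the remaining mass in equal parts to one mirror pair of these centres. This defines a $P\in\mathcal P_\beta$.

At least $m/8$ cells have Bayes label $-1$ and mass $1/n$. Each of them is empty with probability at least $1/4$. Its SVM is then zero and predicts $+1$. The expected excess risk is thus at least $cm/n$.

*Upper bound.* Take all $\lambda_j=1$. Put $\gamma_j:=\Delta$ on the at most $Cr^{1-d}$ cells that meet $\Gamma$, and $\gamma_j:=r$ on the others. Divide each $A_j$ into equal cubes $B$ of side between $\gamma_j/2$ and $\gamma_j$. There are at most $C(r\Delta^{-d}+r^{-d})$ such cubes in total.

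Let $x\in B\subset A_j$ with $P_X(B)\ge1/n$. Assume that $A_j$ misses $\Gamma$ or that $|u(x)|>\Delta\Lambda$. Put

$$S:=\int_{A_j}k_{\gamma_j}(x,\cdot)\,dP_X\ \ge\ e^{-d}P_X(B).$$

The variables $\operatorname{sign}(u(x))\,y^i\mathbf 1_{A_j}(x^i)k_{\gamma_j}(x,x^i)$ are bounded by one. They have second moment at most $S$ and mean at least $S/2-e^{-\Lambda^2}\ge S/4$. By Bernstein's inequality, $x$ is misclassified with probability at most $\exp(-cnP_X(B))$.

Hence every $B$, including those of mass below $1/n$, contributes at most $C/n$ outside the strip $\{|u|\le\Delta\Lambda\}$. The strip has mass at most $(2\Delta\Lambda)^\beta$. Since $r\Delta^{-d}/n=\Delta^\beta$, the claim follows. ∎

**Proof of Theorem 4.1.** (1) Condition on the offsets. If $T_l\le n^{-1/d}$, apply Theorem B.1 to the cell $[-T_l,r-T_l]\times U_l$ with $h=2^{-d}$, $\gamma_0=\gamma_*/r$ and $s=T_l/r$. With probability at least $1-1/n$ we obtain

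$$\mathcal E^*\ \ge\ c\,r^{d-1}\sum_lT_l\,\mathbf 1\{T_l\le n^{-1/d}\}.$$

Taking expectations gives the first claim. The number of $T_l$ in $[n^{-1/d}/2,n^{-1/d}]$ is binomial with mean of order $r^{-d}n^{-1/d}$. If this mean diverges, Chebyshev's inequality gives the second claim.

(2) Take all $\lambda_j=1$. On cells that miss $\Gamma$, use $\gamma_j=r$. As in the previous proof, full cubes contribute $o_*$ and the at most $Cr^{1-d}$ truncated cells contribute $C/n$ each.

For the cell $J\times U_l$ that meets $\Gamma$, put $w_l:=\min\{T_l,r-T_l\}$. If $w_l\le\gamma_*\Lambda$, use $\gamma=r$. The kernel is then at least $e^{-d}$ on the cell, and the minority side is a vanishing fraction of it. So each point receives the majority label with probability $1-o_*$, and the cell contributes at most $Cw_lr^{d-1}+o_*$.

Otherwise, use $\gamma=w_l/\Lambda$. Since $J\supset[-\gamma\Lambda,\gamma\Lambda]$, we have for $x_1\in J$

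$$\operatorname{sign}(x_1)\int_J\operatorname{sign}(t)\,e^{-(x_1-t)^2/\gamma^2}\,dt\ \ge\ c\min\{|x_1|,\gamma\}-o_* .$$

The integral over $U_l$ contributes a factor of at least $c\gamma^{d-1}$, and the second moments are at most $C\gamma^d$. For $|x_1|\ge1/n$, Bernstein's inequality bounds the probability of misclassifying $x$ by $\exp(-cn\gamma^d\min\{1,|x_1|/\gamma\}^2)$. The cell therefore contributes at most

$$Cr^{d-1}\big(\gamma(n\gamma^d)^{-1/2}+1/n\big).\tag{3}$$

Averaging over $w_l$, which is uniform on $[0,r/2]$, gives

$$\mathbb E\,\mathcal E^*\le\frac Cr\Big((\gamma_*\Lambda)^2+\Lambda^{d/2}n^{-1/2}\int_{n^{-1/d}}^1w^{1-d/2}\,dw\Big)+\frac{Cr^{1-d}}n .$$

For $d\ge4$ this is at most $C\Lambda^{2K+2}n^{-2/d}/r$.

(3) With $\gamma=r/\Lambda$, the samples of the column that a cell does not see change its kernel sum by $o_*$. So the calculation leading to (3) applies to each whole column, with $J=[-1,1]$. ∎

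## B Appendix

Let $A:=[0,1]^d$. Let $Q_0$ be the distribution on $A\times Y$ with uniform marginal and $\eta\equiv3/4$. Suppose that $n$ i.i.d. samples have a law whose restriction to $A\times Y$ is $(N/n)Q$, where $N\le n$ and $Q$ has a marginal density bounded by one. Put

$$\hat Q:=\frac1N\sum_{x^i\in A}\delta_{(x^i,y^i)},\qquad \ell(y,t):=L(y,t)-1=\max\{-1,-yt\},$$

and

$$f:=\arg\min_{g\in H_\gamma}\ \lambda\|g\|^2+\int\ell(y,g(x))\,d\hat Q .\tag{4}$$

**Theorem B.1.** *Let $n$ be large and let $\gamma_0\in(0,1]$ satisfy $N\gamma_0^d\ge\Lambda^K$. Assume that $Q=Q_0$ on $\{\gamma_0\Lambda^{-K}<x_1<1-\Lambda^{-K-4}\}$. Then, with probability at least $1-n^{-3}$,*

$$\operatorname{vol}\{x\in A:\ x_1\le s,\ f(x)>0\}\ \ge\ cs$$

*for all $\lambda\ge n^{-p}$, all $\gamma\in[\gamma_0,n^p]$ and all $0<s\le\gamma_0\Lambda^{-K}$.*

Note that nothing is assumed about the labels in the layer $\{x_1\le s\}$.

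We first fix notation. Let $\bar\gamma$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, with $\bar\gamma\ge\gamma$. Put

$$\rho:=\min\{\bar\gamma,1\},\qquad a:=\frac1{\bar\gamma\Lambda},\qquad\phi(x):=e^{-ax_1},\qquad v:=\phi-e^{-a},\qquad\omega:=\int_A\phi\,dx .$$

Then $\rho/2\le\omega\le\rho\Lambda$, $a\omega\le1$ and $v(0)=a\omega$. On $A$ we have $0\le v\le v(0)\phi$. We tile $A$ by cubes $B$ of side $\rho$.

The conditional loss under $Q_0$ is $G(t):=\frac34\ell(1,t)+\frac14\ell(-1,t)$. It is convex and 1-Lipschitz, and it equals $-t/2$ on $[-1,1]$. It also satisfies

$$G(t)\ge\tfrac14|t|-\tfrac34,\qquad G(t)\ge-\tfrac12\min\{t_+,1\}.\tag{5}$$

For a weight $\chi\in\{\phi,v\}$ define

$$\hat R_\chi(g):=\int\chi\,\ell(y,g)\,d\hat Q,\qquad R_\chi(g):=\int_A\chi\,G(g)\,dx,\qquad I(g):=\int_A\phi\,|g|\,dx .$$

**Lemma B.2.** *With probability at least $1-n^{-3}$, the following holds for all $\gamma\in[\gamma_0,n^p]$. Every cube satisfies $\hat Q(B\times Y)\le2\rho^d$. Moreover, for all $g\in H_\gamma$ with $\|g\|\le n^{p+2}$, all $j\in\{0,1,2\}$, $\chi\in\{\phi,v\}$ and $0\le t\le\rho\Lambda^{-2}$,*

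$$\sum_B\rho^d\,\sup_B\phi\ \sup_B|\partial_1^jg|\ \le\ C\Lambda^{2d+2j}\rho^{-j}I(g)+o_*,\tag{6}$$

$$\big|\hat R_\chi(g+t\partial_1g)-R_\chi(g+t\partial_1g)\big|\ \le\ C\chi(0)\Lambda^{-2d-8}I(g)+o_* .\tag{7}$$

*Proof.* We have $k_\gamma(x,x')=\mathbb Ee^{i\xi\cdot(x-x')}$ with $\xi\sim N(0,2\gamma^{-2}I_d)$. Hence any $j$ successive derivatives of $g$ in unit directions are bounded by $\|g\|(2/\gamma)^j\sqrt{j!}$. Also $n^{-1/d}\le\rho\le2\gamma$. So on each $B$, the Taylor polynomial $\Pi$ of degree $\lceil\Lambda\rceil$ at the centre approximates $g$ and its first two derivatives up to $o_*$.

Markov's inequality for polynomials gives $\sup_B|\partial_i\Pi|\le C\Lambda^2\rho^{-1}\sup_B|\Pi|$. Consequently $|\Pi|\ge\frac12\sup_B|\Pi|$ on a subcube of side $c\rho\Lambda^{-2}$, and

$$\rho^d\sup_B|\Pi|\le C\Lambda^{2d}\int_B|\Pi|\,dx .$$

Since $\phi$ varies by a factor of at most $e$ on $B$, (6) follows.

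Put $\epsilon:=\Lambda^{-4d-8}$. Consider the functions $\max\{-\theta,-y\Pi(x)\}$ on $B\times Y$, where $\theta\in[0,1]$, $\deg\Pi\le\lceil\Lambda\rceil$ and $\sup_B|\Pi|\le1$. They have an $\epsilon/8$-net in the supremum norm whose size has logarithm at most $C\Lambda^d\log\Lambda$. On the other hand, $\epsilon^2N\rho^d\ge\Lambda^{d+2}$.

We apply Bernstein's inequality, with a union bound over the net, the at most $n$ cubes, the two weights and the $O(\Lambda)$ values of $\bar\gamma$. With probability at least $1-n^{-3}$, this gives $\hat Q(B\times Y)\le2\rho^d$ and

$$\Big|\int_{B\times Y}\chi\max\{-\theta,-y\Pi\}\,d(\hat Q-Q)\Big|\le\epsilon\rho^d\sup_B\chi$$

for all these objects. By homogeneity, for *every* polynomial $\Pi$ of degree at most $\lceil\Lambda\rceil$,

$$\Big|\int_{B\times Y}\chi\,\ell(y,\Pi)\,d(\hat Q-Q)\Big|\le\epsilon\rho^d\sup_B\chi\ \sup_B|\Pi| .$$

It remains to replace $Q$ by $Q_0$, using $|\ell(y,\Pi)|\le|\Pi|$. The exceptional layer at $x_1=0$ occupies a fraction of at most $\Lambda^{-K}\le\epsilon$ of each cube. The same is true of the layer at $x_1=1$ if $\rho\ge\Lambda^{-4}$. If $\rho<\Lambda^{-4}$, then $a>\Lambda^3$, and both weights are $o_*$ on that layer.

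Finally, we apply these estimates to $\Pi+t\partial_1\Pi$, whose supremum on $B$ is at most $C\sup_B|g|+o_*$. Summing over $B$ and using (6) and $\chi\le\chi(0)\phi$ proves (7). ∎

From now on we work on the event of Lemma B.2. As in (1),

$$f=\frac1{2\lambda}\int k_\gamma(\cdot,x)\,d\sigma(x),\qquad\sigma:=\frac1N\sum_{x^i\in A}\alpha_iy^i\delta_{x^i},\qquad|\sigma|(A)\le2 .$$

For $\lambda\ge1$ we can take all $\alpha_i=1$, so the sign of $f$ does not depend on $\lambda$. We may therefore assume $\lambda\le1$. Note also that $\|f\|\le1/\lambda\le n^p$.

The number $-\alpha_iy^i$ is a subgradient of $\ell(y^i,\cdot)$ at $f(x^i)$. Hence, for every function $g$ and both weights,

$$\hat R_\chi(f)\ \le\ \hat R_\chi(g)+\int\chi\,(g-f)\,d\sigma .\tag{8}$$

**Lemma B.3.** *Let $\mu:=\phi^{1/2}\sigma$, $V:=\|\int k_\gamma(\cdot,x)\,d\mu(x)\|$ and $E:=\int\phi f\,d\sigma$. Then*

$$E\ \ge\ \frac{V^2}{4\lambda}-o_*,\qquad\int v\,\partial_1f\,d\sigma\ \le\ \frac a2E+o_* .$$

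*Proof.* Write $k(x-x'):=k_\gamma(x,x')$ and let $e_1$ be the first unit vector. Put $\vartheta:=a\gamma^2/4$ and $\kappa:=e^{a^2\gamma^2/16}\in[1,2]$. Completing the square gives

$$e^{-ax_1/2}k(x)=\kappa\,k(x+\vartheta e_1).\tag{9}$$

Let $\hat\mu(\xi):=\int e^{i\xi\cdot x}d\mu(x)$, with $\xi$ as in the previous proof. Then $V^2=\mathbb E|\hat\mu|^2$ and

$$2\lambda E=\iint e^{-a(x_1-x_1')/2}k(x-x')\,d\mu\,d\mu=\kappa\,\mathbb E\big[\cos(\vartheta\xi_1)|\hat\mu|^2\big].$$

Differentiating (9) gives $e^{-ax_1/2}\partial_1k(x)=\frac a2\kappa\,k(x+\vartheta e_1)+\kappa\,\partial_1k(x+\vartheta e_1)$. Therefore

$$2\lambda\int\phi\,\partial_1f\,d\sigma=\frac a2\cdot2\lambda E-\kappa\,\mathbb E\big[\xi_1\sin(\vartheta\xi_1)|\hat\mu|^2\big].$$

On $\{|\vartheta\xi_1|\le1\}$ we have $\cos(\vartheta\xi_1)\ge\frac12$ and $\xi_1\sin(\vartheta\xi_1)\ge0$. Since $a\gamma\le1/\Lambda$, the complement has probability at most $2e^{-4\Lambda^2}$. As $|\hat\mu|\le2$, it contributes $o_*$ to both expectations.

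Finally, $\int\partial_1f\,d\sigma=0$ because $\partial_1k$ is odd. So $\phi$ may be replaced by $v$ on the left of the last display. ∎

**Proof of Theorem B.1.** Put $b:=\min\{1,\rho^d/\lambda\}$. The quantities $a,b,\rho,\omega$ are all bounded below by fixed negative powers of $n$, which allows us to absorb the terms $o_*$.

*Step 1: the size of $f$.* Inequality (8) with $g=0$, together with Lemma B.3, gives

$$\hat R_\phi(f)\le-E\le o_* .\tag{10}$$

By (5) and (7), $\frac14I(f)-\frac34\omega\le C\Lambda^{-2d-8}I(f)+o_*$. Hence $I(f)\le C\omega$. On $A$ we also have

$$|f(x)|\le\frac1{2\lambda}\sum_B2\rho^d\sup_{x'\in B}k_\gamma(x,x')\le C\rho^d/\lambda .$$

Together these give

$$I(f)\le Cb\omega,\qquad\min\{|f|,1\}\le Cb\ \text{ on }A.\tag{11}$$

*Step 2: $f$ beats the zero function near the wall.* Let $A_0:=[0,\omega]\times[0,1]^{d-1}$ and

$$\psi:=\rho^{-d}\int_{A_0}k_\gamma(\cdot,x')\,dx'.$$

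Then $0\le\psi\le C$, and $\psi\ge c$ on $A_0$. Moreover $\|\psi\|^2=\rho^{-d}\int_{A_0}\psi\,dx\le C\omega\rho^{-d}$. By (9),

$$\phi^{1/2}\psi=\kappa\rho^{-d}\int_{A_0}e^{-ax_1'/2}\,k_\gamma(\cdot,x'-\vartheta e_1)\,dx'.$$

The kernel is pointwise positive and translation invariant, so $\|\phi^{1/2}\psi\|\le2\|\psi\|$. It follows that $\int\phi\psi\,d\sigma=\int\phi^{1/2}\psi\,d\mu\le2\|\psi\|V$.

Let $\theta>0$ satisfy $\theta\psi\le1$. Since $\phi\ge e^{-1}$ on $A_0$, we have $R_\phi(\theta\psi)=-\frac\theta2\int_A\phi\psi\,dx\le-c\theta\omega$. Now (8), (7) and Lemma B.3 yield

$$\hat R_\phi(f)\ \le\ -c\theta\omega+2\theta\|\psi\|V-\frac{V^2}{4\lambda}+o_*\ \le\ -c\theta\omega+C\theta^2\lambda\rho^{-d}\omega+o_* .$$

We choose $\theta$ to be a small constant multiple of $b$ and obtain

$$\hat R_\phi(f)\le-cb\omega .\tag{12}$$

*Step 3: sliding towards the wall.* Let $t:=\rho\Lambda^{-2d-6}$ and $g:=f+t\partial_1f$. By (8), Lemma B.3 and (10),

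$$\hat R_v(f)-\hat R_v(g)\ \le\ t\int v\,\partial_1f\,d\sigma\ \le\ -\frac{ta}2\hat R_\phi(f)+o_* .\tag{13}$$

We next bound the population version of the left-hand side from below. Let $G'$ be the right derivative of $G$. Convexity and $\partial_1f=\partial_1g-t\partial_1^2f$ give, almost everywhere,

$$G(f)-G(g)\ \ge\ -t\,G'(g)\,\partial_1f\ \ge\ -t\,\partial_1(G\circ g)-t^2|\partial_1^2f| .$$

We multiply by $v$ and integrate by parts in $x_1$. Here $v=0$ at $x_1=1$, $v(0)=a\omega$ and $\partial_1v=-a\phi$. With

$$W:=\int_{[0,1]^{d-1}}G\big(g(0,\bar x)\big)\,d\bar x,$$

this gives

$$R_v(f)-R_v(g)\ \ge\ ta\omega W-ta\,R_\phi(g)-t^2a\omega\int_A\phi\,|\partial_1^2f|\,dx .\tag{14}$$

We combine (13) and (14) by means of (7) and (6), and divide by $ta$:

$$\omega W\ \le\ R_\phi(g)-\tfrac12\hat R_\phi(f)+C\Big(\frac\omega t\Lambda^{-2d-8}+\frac{t\omega}{\rho^2}\Lambda^{2d+4}\Big)I(f)+o_* .$$

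Since $\omega\le\rho\Lambda$, the bracket is at most $2/\Lambda$. By (6) and (7), we also have $R_\phi(g)\le\hat R_\phi(f)+CI(f)/\Lambda+o_*$. Hence

$$\omega W\ \le\ \tfrac12\hat R_\phi(f)+CI(f)/\Lambda+o_* .$$

By (11) and (12), we conclude that $W\le-cb$ for large $n$.

*Step 4: from the wall to the layer.* Note that $s\le t\le\rho$. We use (6) for the cubes that touch $\{x_1=0\}$, and then (11):

$$\Big|\frac1s\int_{A\cap\{x_1\le s\}}G(f)\,dx-W\Big|\ \le\ C(s+t)\Lambda^{2d+2}\rho^{-2}I(f)+o_*\ \le\ Cb\Lambda^{-3}.$$

Thus $\int_{A\cap\{x_1\le s\}}G(f)\,dx\le-cbs$. On the other hand, (5) and (11) give $G(f)\ge-Cb\,\mathbf 1\{f>0\}$ on $A$. Dividing by $b$ proves the theorem. ∎
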